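# An Asymptotic Approximation Scheme for Two-Stage Stochastic Bin Packing with Independent Log-Concave Item Sizes and Bounded Rejection Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage stochastic bin packing problem, in which items of random size are assigned to bins of unit capacity and unit price before their sizes are known. Afterwards, all overloads must be removed by rejecting items or by migrating them, possibly to extra bins of price at least one. We assume that the sizes are independent and nonnegative with means at most one, and that rejecting one unit of volume costs at most a constant $D\ge1$. Each size is deterministic or has a density bounded by a fixed multiple of its reciprocal standard deviation, which covers all log-concave distributions. For every $\delta>0$, we give a deterministic polynomial-time algorithm for both stages with expected cost at most $(1+\delta)\cdot OPT+3D+6$. The bin capacity is not enlarged. If the first stage is also subject to a chance constraint with error bound $\varepsilon$, the computed bins overflow with probability at most $\varepsilon+\delta$. Unless $\mathcal P=\mathcal{NP}$, no such scheme exists if we drop the independence, the density bound, the bound on the rejection costs, or the tolerance in the chance constraint.

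*Keywords:* Cutting and Packing, Stochastic Bin Packing Problem, Two-Stage Optimization, Approximation Scheme, Server Consolidation

## 1. Introduction

The *bin packing problem (BPP)* asks for the smallest number of unit capacity bins that hold a given list of items. It is $\mathcal{NP}$-hard, but it admits an asymptotic polynomial-time approximation scheme [7]. In the *stochastic bin packing problem (SBPP)*, the item sizes are random, and each bin may overflow with probability at most $\varepsilon$ [8, 9]. Its main application is server consolidation, where jobs are placed on machines before their workloads can be observed [3, 4, 13].

The SBPP does not say what happens when a server actually overflows. An operator then has to stop jobs, move them, or switch on further machines, and a good placement should anticipate these costs. Martinovic and Selch [13, Remark 7] therefore formulate a *two-stage* SBPP, following a knapsack model from [10], in which items are rejected at a penalty once their sizes are known. They mention additional servers as another possible recourse. They do not pursue the model, because even evaluating its objective function is difficult for continuous distributions. They also observe that truncated normal distributions would describe workloads better than the normal distributions on which their analysis rests.

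This article gives an approximation scheme for the two-stage problem. It allows rejections, migrations and extra bins, and it applies to a nonparametric class of distributions that contains the truncated normal ones. To the best of our knowledge, no approximation guarantee was known even for rejections alone. The main results are the following:

- For independent sizes with suitably bounded densities and bounded rejection costs, we compute decisions for both stages whose expected cost is asymptotically within a factor $1+\delta$ of the optimum. The capacity is respected exactly. A chance constraint, if present, is met up to an additive $\delta$. ($\rightarrow$ Sect. 3)
- Such instances cannot, in general, be rounded to a bounded number of distributions. We reduce them to a bounded number of distributions *up to scale*, and treat the unboundedly many scales exactly by dynamic programming. ($\rightarrow$ Subsect. 3.2 and 3.3)
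- We show that none of the four restrictions in the first point can simply be dropped, unless $\mathcal P=\mathcal{NP}$. ($\rightarrow$ Sect. 4)

## 2. Preliminaries and Notation

For a vector $x$ and an index set $S$, we write $x(S):=\sum_{i\in S}x_i$. All costs are measured in units of the price of a first-stage bin.

**Definition 1.** *An instance $E$ consists of items $i\in I:=\{1,\dots,n\}$ with nonnegative random sizes $c_i$ of mean $\mu_i\in(0,1]$ and finite standard deviation $\sigma_i$, together with*

- *rejection rates $d_i\ge0$ and migration rates $m_i\in[0,\infty]$,*
- *a price $a\in[1,\infty]$ for an extra bin,*
- *an error bound $\varepsilon$ with $\mathbb P[c_i>1]\le\varepsilon$ for all $i\in I$.*

*Items with the same pair $(d_i,m_i)$ form a class.*

**Definition 2.** *An assignment $\mathcal A$ distributes $I$ among $|\mathcal A|$ bins, some of which may stay empty. It is $\varepsilon$-safe if $\mathbb P[c(B)>1]\le\varepsilon$ for every bin $B$.*

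*For a realization of $c$, a repair may open extra bins at cost $a$ each. It then keeps each item $i$ in its bin for free, migrates it to any bin at cost $m_ic_i$, or rejects it at cost $d_ic_i$. Afterwards, every bin must have load at most $1$. The minimum cost of a repair is denoted by $Q(\mathcal A,c)$.*

This leads to the

**Two-Stage Model for the SBPP**

$$z(\mathcal A):=|\mathcal A|+\mathbb E[Q(\mathcal A,c)]\to\min\qquad\text{s.t.}\quad\mathcal A\text{ is }\varepsilon\text{-safe},$$

whose optimal value is $OPT=OPT(E)$. For $\varepsilon=1$, there is no chance constraint. A *solution* is an assignment together with a rule that provides a repair for each realization. Its *cost* is the expected total over both stages.

**Remark 1.** *The model of [13, Remark 7] corresponds to $m_i=a=\infty$. Its objective also contains a revenue term that is the same for all solutions, and our guarantees refer to the cost part. That model allows rejections only from overloaded bins. Without migrations, any other rejection can be undone, so this makes no difference. Setting $d_i=0$ gives the single-stage SBPP.*

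**Definition 3.** *Let $\beta\ge1$. A size $c_i$ is $\beta$-regular if $\sigma_i=0$, or if $c_i$ has a density bounded by $\beta/\sigma_i$.*

Every log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$, see [12, Lemma 5.5]. Hence, truncated normal, uniform and exponential sizes are $1$-regular. A nonnegative variable with density at most $L$ has mean at least $1/(2L)$, so regularity implies

$$\sigma_i\le2\beta\mu_i.\tag{1}$$

**Remark 2.** *If $d_i\le D$ for all $i$, where $D\ge1$, we may assume $m_i\le d_i$ and $a\le D$. Indeed, lower the prices to these bounds. In any repair, reject the migrants whose rate was lowered and, if $a$ was lowered, the contents of the extra bins. This gives a repair at the original prices that is no more expensive.*

Our algorithm receives the prices, $\varepsilon$, and the numbers $\mu_i,\sigma_i$, and it may evaluate the distribution functions. Since sizes are real numbers, we count arithmetic operations, comparisons, roundings to integers or powers of two, and such evaluations as single steps. If all these data are rational, the computed numbers have polynomial length.

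## 3. An Asymptotic Approximation Scheme

The closest results in the literature are the following:

- For the single-stage SBPP with normal sizes, factor $2$ approximations are given in [3, 4, 13]. They respect both the capacity and the error bound exactly.
- For arbitrary independent sizes, Li and Yuan [11] attain the optimal single-stage bin count with capacity $1+\delta$ and error bound $\varepsilon+\delta$.
- For the stochastic *knapsack* problem, De [5] relaxes only the error bound, for several broad classes of distributions.
- Ravi and Sinha [14] give a scheme for a two-stage BPP whose first stage buys bins but does not assign items. Constant factors are known when overload is paid for instead of being removed [15]. The deterministic BPP with rejection admits an asymptotic scheme [6].

Our main result is the following.

**Theorem 3.** *Fix $\beta,D\ge1$ and $\delta\in(0,1]$. Let $E$ be an instance with independent $\beta$-regular sizes and $d_i\le D$ for all $i\in I$. Then an $(\varepsilon+\delta)$-safe solution of cost at most*

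$$(1+\delta)\cdot OPT(E)+3D+6$$

*can be found. Both the assignment and the repair of any realization are computed deterministically in polynomial time.*

The next example shows the difficulty caused by the exact capacity.

**Example 1.** *For each $s\in\{10^{-1},\dots,10^{-n/2}\}$, take two items distributed as $\frac12+s(U-\frac34)$, where $U$ is uniform on $[0,1]$ and all items are independent. Two items of the same scale overflow a bin with probability $1/8$. For scales of ratio $r\le1/10$, the probability is $(1-r)/4\ge9/40$. For $\varepsilon=1/8$ and $\delta<1/10$, each item therefore has exactly one admissible partner. All $n/2$ distributions must be told apart, although most of them are extremely close to the constant $1/2$.*

We first prove a version of Theorem 3 whose error is proportional to the number of items.

**Theorem 4.** *Fix $\beta,D\ge1$ and integers $p\ge1$, $k\ge2$. Let $E$ have independent $\beta$-regular sizes, at most $p$ classes, and prices $m_i\le d_i\le D$, $a\le D$. Then an $(\varepsilon+4/k)$-safe solution of cost at most $OPT(E)+14pDn/k+2D$ can be computed in polynomial time.*

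In Subsect. 3.1–3.3, a *constant* may depend on $\beta,D,p,k$. There we also charge each item for $\min\{c_i,1\}$ instead of $c_i$. An item larger than $1$ is rejected in every repair, so this lowers the cost of all solutions by the same amount. Two facts will be used repeatedly:

**(F1)** Splitting a bin increases neither $Q$ nor the overflow probabilities, since its incoming migrants can all be sent to one of the parts.

**(F2)** Deleting an item, or replacing it by an item of the same class and no larger realized size, does not increase $Q$. Any other replacement increases $Q$ by at most $D$.

An assignment is *narrow* if it has at most $2n$ bins, each with at most $k$ items. The first condition is no restriction, because a repair never uses more than $n$ empty bins.

### 3.1. Rounding the Second Stage

The *gaps* of a finite set of numbers are the open intervals between its consecutive elements.

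**Lemma 5.** *One can compute a grid $G\subset[0,1]$ with $|G|\le3k^2$ that contains $0,1/k,\dots,1$, such that the expected number of sizes in each gap is at most $n/k^2$.*

*Proof.* For each item, list the points $\mu_i+j\sigma_i/(2\beta k^2)$ with $j\in\mathbb Z$ and $|j|\le\lceil4\beta k^3\rceil$. An open interval avoiding this list contains $c_i$ with probability at most $1/(2k^2)$. Between two listed points this follows from regularity, and beyond them from Chebyshev's inequality.

Let $P$ consist of $0$, $1$ and all listed points in $[0,1]$, and put $\nu(J):=\sum_i\mathbb P[c_i\in J]$. Every gap $J$ of $P$ has $\nu(J)\le n/(2k^2)$. Starting at $g=0$, jump repeatedly to the farthest $g'\in P$ with $\nu((g,g'))\le n/k^2$. If $g'<1$, then $\nu((g,g'])>n/(2k^2)$. So at most $2k^2+1$ points are visited. Adding the multiples of $1/k$ gives $G$. □

For any $c\in\mathbb R^n$, let $\hat c_i$ be the smallest grid point that is at least $\min\{c_i,1\}$. A *rounded repair* obeys the following rules:

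- Only items with $c_i\le1$ migrate, and each bin receives at most $k$ migrants.
- A bin that keeps the set $S$ and receives the set $S'$ satisfies $c(S)+\hat c(S')\le1$.
- Migrations and rejections are charged according to $\hat c_i$.

Let $\widehat Q(\mathcal A,c)$ be the minimum cost of a rounded repair. The kept items are *not* rounded. Put

$$\Theta:=G\cup\{1-g_1-\dots-g_k:\ g_1,\dots,g_k\in G\}.$$

The *signature* of a bin $B$ under $c$ lists the classes of its items in the order of their indices, together with the answers to all *tests* "$c(S)\le\theta$?" for $S\subseteq B$ and $\theta\in\Theta$. Here, $S$ is recorded as a set of positions in the list. Bins with at most $k$ items have a constant number of possible signatures.

**Lemma 6.** *Let $\mathcal A$ be narrow.*

*(a) The value $\widehat Q(\mathcal A,c)$ depends only on the multiset of signatures. Given the signatures, an optimal rounded repair can be computed in polynomial time.*

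*(b) Changing the signatures of $j$ bins changes $\widehat Q$ by at most $2kDj$.*

*(c) For independent nonnegative sizes with the gap property of Lemma 5, we have $Q\le\widehat Q$ and $\mathbb E[\widehat Q]\le\mathbb E[Q]+3Dn/k+D$.*

*Proof.* (a) An *action* of a first-stage or extra bin specifies which positions are kept, migrated and rejected, and which multiset of at most $k$ grid values is received. The signature determines whether an action is allowed and what it costs. A choice of actions yields a rounded repair if and only if each grid value is sent as often as it is received. There are constantly many pairs of a signature and an action, and each is needed at most $2n$ times. So all multiplicities can be enumerated.

(b) Take an optimal rounded repair for one of the two situations. For each changed bin, reject all of its own items and all migrants it receives. These are at most $2k$ items, and the result is a rounded repair for the other situation.

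(c) Every rounded repair is a repair of no larger true cost, so $Q\le\widehat Q$. Let $N_J$ be the number of sizes in the gap $J$, and let $h:=\max_JN_J$. By independence,

$$\mathbb E\big[\max\{h-1,0\}^2\big]\le\sum_J\mathbb E[N_J(N_J-1)]\le\sum_J\mathbb E[N_J]^2\le n^2/k^2.$$

Hence, $\mathbb E[h]\le1+n/k$.

We apply the linear grouping idea of [7] to an optimal repair. Sort its migrants by nondecreasing size. Send the migrant of rank $j$ to the destination of the migrant of rank $j+h$, and reject those for which no such rank exists. A gap contains at most $h$ sizes, so the rounded size at rank $j$ is at most the true size at rank $j+h$. This step costs at most $Dh$.

If a bin receives more than $k$ migrants, move groups of $k$ of them to extra bins until at most $k$ remain. This costs at most $Dn/k$ in total. Rounding the charges costs at most another $Dn/k$. □

### 3.2. Rounding the First Stage

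Let $J_i:=[\mu_i-k\sigma_i,\mu_i+k\sigma_i]$, so that $\mathbb P[c_i\notin J_i]\le1/k^2$. We define new sizes $c_i'$ as follows.

- If $J_i$ contains a grid point, item $i$ is *anchored*. We choose such a point $g_i$ and put $c_i':=c_i$.
- Otherwise, item $i$ is *free*, and $J_i$ lies in a gap. We let $g_i$ be the right end of this gap and put $c_i':=g_i$.

The sizes $c'$ are independent and $\beta$-regular, and they still have the gap property. Let $z'$ be the objective function for these sizes.

**Lemma 7.** *(a) Some narrow assignment $\mathcal A'$ is $(\varepsilon+1/k)$-safe for $c'$ and satisfies $z'(\mathcal A')\le OPT+(1+p+D)n/k$.*

*(b) Every narrow $\mathcal A$ satisfies $z(\mathcal A)\le z'(\mathcal A)+Dn/k$. Each of its bins satisfies $\mathbb P[c(B)>1]\le\mathbb P[c'(B)>1]+1/k$.*

*Proof.* We have $\mathbb P[c_i>c_i']\le1/k^2$ for each item, so (b) follows from (F2) and a union bound.

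For (a), split the bins of an optimal assignment into parts of at most $k$ items. By (F1), this costs at most $n/k$. A free item lies in its gap with probability at least $1-1/k^2$. So each gap hosts at most $n/(k^2-1)$ free items, and hence at most $\ell:=\lfloor n/k\rfloor$.

Within each class, sort the free items by nondecreasing mean. Put the item of rank $j$ in the place of the item of rank $j+\ell$. The at most $p\ell$ items without such a place get bins of their own, which never overflow under $c'$.

If $i$ takes the place of $i^*$, then $J_{i^*}$ lies in a later gap than $J_i$. Thus, $\mathbb P[c_i'>c_{i^*}]\le1/k^2$. As in (b), the expected repair cost grows by at most $Dn/k$, and each overflow probability by at most $1/k$. □

Every size $c_i'$ now fluctuates around a grid point, on its own scale. We discretize each fluctuation on that scale. Let $\sigma_i'$ be the standard deviation of $c_i'$. Choose a constant $\zeta>0$ with $1/\zeta\in\mathbb N$ and

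$$2k\zeta+2^k|\Theta|\,k\beta\zeta\le1/k^2,\tag{2}$$

and put $W:=2(k+1/\zeta)/\zeta$.

If $\sigma_i'=0$, then $c_i'=g_i$, and we put $u_i:=1$ and $X_i:=Y_i:=0$. Otherwise, let $u_i$ be the integer power of two with $\zeta\sigma_i'/2<u_i\le\zeta\sigma_i'$, and put

$$X_i:=\lceil(c_i'-g_i)/u_i\rceil .$$

Since $|\mu_i-g_i|\le k\sigma_i'$, Chebyshev's inequality gives $\mathbb P[|X_i|>W]\le\zeta$. Round the probabilities $\mathbb P[X_i=y]$ for $|y|\le W$ down to multiples of $\zeta/(2W+1)$, and assign the missing mass to $0$. Let $Y_i$ have the resulting law. The variables can be coupled, independently for different items, so that $\mathbb P[Y_i\ne X_i]\le2\zeta$.

We define the *surrogate sizes*

$$\tilde c_i:=g_i+u_iY_i.$$

They may be negative, which is harmless because Lemma 6(a) and (b) hold for all real vectors. The *color* of item $i$ consists of its class, the point $g_i$ and the law of $Y_i$. There are constantly many colors, whereas the number of different scales $u_i$ is unbounded.

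**Lemma 8.** *A bin with at most $k$ items has different signatures under $c'$ and $\tilde c$ with probability at most $1/k^2$. Consequently, every narrow $\mathcal A$ satisfies*

$$\big|\mathbb E[\widehat Q(\mathcal A,c')]-\mathbb E[\widehat Q(\mathcal A,\tilde c)]\big|\le2Dn/k.$$

*Proof.* Except with probability $2k\zeta$, all items of the bin have $Y_i=X_i$. Consider a test $(S,\theta)$ with $S\neq\emptyset$, and let $\sigma:=\max_{i\in S}\sigma_i'$. On this event,

$$0\le\tilde c(S)-c'(S)\le k\zeta\sigma.$$

If $\sigma=0$, the two answers agree. Otherwise, they can differ only if $c'(S)\in(\theta-k\zeta\sigma,\theta]$. One of the independent summands of $c'(S)$ has density at most $\beta/\sigma$, and therefore so does $c'(S)$. The interval thus has probability at most $k\beta\zeta$.

A union bound over all tests and (2) give the first claim. The second follows from Lemma 6(b), as at most $n$ bins are nonempty. □

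### 3.3. A Dynamic Program over the Scales

We now optimize exactly for the surrogate sizes. The items are processed from fine to coarse scales, and each bin remembers only the carries of its tests. Finite automata recognize linear inequalities in the same way, see [2].

Renumber the items so that $u_1\le\dots\le u_n$. Let $\Omega$ be the set of all differences between an element of $\Theta$ and a sum of at most $k$ grid points. Its size is bounded by a constant.

**Definition 4.** *Let $B=\{i_1<\dots<i_r\}\subseteq\{1,\dots,j\}$ with $0\le r\le k$. The $j$-state of $B$ consists of the colors of $i_1,\dots,i_r$ and the table*

$$T_j[y,\omega]:=\left\lceil\frac{u_{i_1}y_1+\dots+u_{i_r}y_r-\omega}{u_j}\right\rceil,\qquad y\in\{-W,\dots,W\}^r,\quad\omega\in\Omega.$$

**Lemma 9.** *(a) For each $j$, the number of $j$-states is bounded by a constant.*

*(b) The $j$-state of $B$ determines the $(j+1)$-state of $B$ and, if $|B|<k$, that of $B\cup\{j+1\}$.*

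*(c) The $n$-state of $B$ determines the law of its signature under $\tilde c$.*

*Proof.* (a) The table has constantly many entries. Since $u_{i_s}\le u_j$ for all $s$, each entry is an integer within distance $kW$ of $\lceil-\omega/u_j\rceil$.

(b) The ratio $q:=u_{j+1}/u_j$ is a positive integer, so $\lceil x/q\rceil=\lceil\lceil x\rceil/q\rceil$ for all real $x$. The new entries are therefore $\lceil T_j[y,\omega]/q\rceil$ for $B$, and $\lceil T_j[y,\omega]/q\rceil+y_{r+1}$ for $B\cup\{j+1\}$.

(c) For a test $(S,\theta)$, put $y_s:=Y_{i_s}$ if $i_s\in S$, and $y_s:=0$ otherwise. Then $\tilde c(S)\le\theta$ holds if and only if $T_n[y,\theta-g(S)]\le0$. The colors determine the classes, the sums $g(S)$, and the joint law of the independent variables $Y_{i_s}$. □

**Algorithm 1** Dynamic Program over the Scales

**Input:** An instance as in Theorem 4.

1. Compute $G$ and the surrogate sizes, and sort the items by nondecreasing $u_i$.
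2. For each $N\le2n$, store the partial assignment consisting of $N$ empty bins.
3. **for** $j=1,\dots,n$ **do**
   - Extend each stored assignment in all possible ways by putting item $j$ into a bin with fewer than $k$ items.
   - Keep one extension for each multiset of $j$-states that occurs.
4. Among the final assignments that are $(\varepsilon+2/k)$-safe for $\tilde c$, choose $\mathcal A$ minimizing $\tilde z(\mathcal A):=|\mathcal A|+\mathbb E[\widehat Q(\mathcal A,\tilde c)]$.

**Output:** $\mathcal A$. In the second stage, use an optimal rounded repair for the true sizes.

*Proof of Theorem 4.* By Lemma 9(a), only polynomially many assignments are stored. The signatures of different bins are independent, and only polynomially many multisets of signatures exist. So the law of this multiset can be computed by adding one bin at a time. Lemma 6(a) then yields $\tilde z$ in polynomial time, and it also provides the second stage.

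By Lemma 9(b) and induction on $j$, every narrow assignment has the same multiset of $n$-states as some stored one. By Lemma 9(c), the two have the same value $\tilde z$ and the same overflow probabilities under $\tilde c$.

Since $1\in\Theta$, the signature shows whether a bin overflows. By Lemma 8, the assignment $\mathcal A'$ from Lemma 7(a) is thus $(\varepsilon+2/k)$-safe for $\tilde c$. So Step 4 succeeds, and $\tilde z(\mathcal A)\le\tilde z(\mathcal A')$. By Lemmas 8 and 7(b), $\mathcal A$ is $(\varepsilon+4/k)$-safe for $c$.

Lemmas 6(c), 7(b) and 8 give

$$|\mathcal A|+\mathbb E[\widehat Q(\mathcal A,c)]\le z'(\mathcal A)+4Dn/k+D\le\tilde z(\mathcal A)+6Dn/k+D.$$

Lemmas 8, 6(c) and 7(a) give

$$\tilde z(\mathcal A')\le z'(\mathcal A')+5Dn/k+D\le OPT+(1+p+6D)n/k+D.$$

The claim follows from $1+p+12D\le14pD$. □

### 3.4. Small Items and Proof of Theorem 3

We return to the charges of Definition 2. Let $E$ be as in Theorem 4. For $\eta\in(0,1/2]$, put

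$$\gamma:=\frac{\eta}{12pD},\qquad\tau:=\frac{\gamma^3}{\beta^2}.$$

An item is *small* if $\mu_i\le\tau$. In each class, replace the small items, of total mean $V$ say, by $\lfloor V/\gamma\rfloor$ *grains* of deterministic size $\gamma$. The resulting instance $E^\circ$ has at most $\mu(I)/\tau$ items.

**Lemma 10.** *Let $\{E_1,E_2\}=\{E,E^\circ\}$. If $E_1$ has an $\varepsilon'$-safe solution of cost $z$, then $E_2$ has an $(\varepsilon'+\eta)$-safe solution of cost at most $(1+\eta)z+\eta\mu(I)+2$. For $E_1=E^\circ$, both stages can be converted deterministically in polynomial time.*

The proof is given in Appendix A.

*Proof of Theorem 3.* Put $M:=16\beta^2/\delta$ and $\eta:=\delta/(8M)$. We first treat instances with $\mu(I)\le M\cdot OPT$.

Apply Remark 2 and round all $d_i$ and $m_i$ down to multiples of $\eta$. This leaves at most $p:=\lfloor D/\eta+1\rfloor^2$ classes. Restoring the rates later costs at most $\eta\mu(I)$.

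By Lemma 10, the instance $E^\circ$ with error bound $\varepsilon+\eta$ has optimal value at most $(1+\eta)OPT+\eta\mu(I)+2$. Apply Theorem 4 to it with $k:=\lceil14pD/(\eta\tau)\rceil$, and convert the result back by Lemma 10. The solution is $(\varepsilon+3\eta)$-safe, and its cost is at most

$$(1+\eta)\big[(1+\eta)OPT+2\eta\mu(I)+2D+2\big]+2\eta\mu(I)+2.$$

This is bounded by

$$(1+3\eta)OPT+5\eta\mu(I)+3D+5\le(1+\delta)OPT+3D+5.\tag{3}$$

For a general instance, we distinguish two cases.

**Case 1:** $\varepsilon<1-\delta$. By (1) and $\mu_i\le1$, the variance of $c(B)$ is at most $4\beta^2\mu(B)$. If a safe bin has $\mu(B)\ge2$, Chebyshev's inequality gives

$$\delta<\mathbb P[c(B)\le1]\le16\beta^2/\mu(B).$$

So every safe bin has $\mu(B)\le M$. Hence, $\mu(I)\le M\cdot OPT$, and (3) applies.

**Case 2:** $\varepsilon\ge1-\delta$. Now every assignment is $(\varepsilon+\delta)$-safe. Put the items of $I_0:=\{i:d_i<\delta\}$ into one bin and always reject them.

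Let $\bar E$ consist of the other items, with error bound $1$. In $\bar E$, each unit of volume is rejected at a rate of at least $\delta$ or occupies a bin of price at least $1$. Thus, $\mu(I\setminus I_0)\le OPT(\bar E)/\delta$, and (3) applies to $\bar E$.

In an optimal solution of $E$, the expected number of first-stage and extra bins is at most $OPT$. The same bound holds for the expected volume that is not rejected. The items of $I_0$ therefore pay at least $\sum_{i\in I_0}d_i\mu_i-\delta\cdot OPT$. Deleting them shows

$$OPT(\bar E)+\sum_{i\in I_0}d_i\mu_i\le(1+\delta)OPT.$$

Our total cost is thus at most $(1+\delta)^2OPT+3D+6$. Running the whole procedure with $\delta/3$ in place of $\delta$ completes the proof. □

**Remark 11.** *Expensive rejections can be allowed if migration is affordable. At the price of a further additive $D$, it suffices that $d_i':=\min\{d_i,m_i+2a\}\le D$ for all $i$. To see this, solve the instance with the rates $d_i'$. Items of size at most $1$ that are rejected at a lowered rate are instead migrated to extra bins by Next Fit. For total volume $V$, this needs at most $2V+1$ bins. Items larger than $1$ are rejected in every solution, so restoring their rates adds the same amount to all costs.*

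## 4. Limits of Approximability

We now show that each restriction in Theorem 3 is needed. Encoding a combinatorial problem in tiny opposite perturbations of the sizes follows Woeginger's approach to vector packing [16].

**Theorem 12.** *Assume $\mathcal P\ne\mathcal{NP}$, and let $m_i=a=\infty$. In each of the following settings, there is a $\delta>0$ such that no polynomial-time algorithm guarantees cost at most $(1+\delta)OPT+O(1)$:*

*(a) $\varepsilon=1$, $d_i=8/3$, and the sizes are uniformly distributed but dependent.*

*(b) $\varepsilon=1$, $d_i=8/3$, and the sizes are independent with two values each.*

*(c) $\varepsilon=1$, the sizes are independent and $1$-regular, and a common rejection rate is part of the input.*

*(d) $d_i=0$, the sizes are independent and $1$-regular, and the output must be $\varepsilon$-safe for an $\varepsilon$ given in the input.*

*Proof.* Maximum Independent Set in cubic graphs has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$, see [1]. Given a cubic graph, create one item for each edge and each vertex. Let $n$ be the number of items and $s^\star$ the independence number, so that $s^\star\ge n/10$.

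Number the edges $e=1,2,\dots$, put $w:=10^{-2n}$, and define

$$x_e:=10^ew,\qquad x_v:=-\sum_{e\ni v}x_e.$$

Then $|x_i|+w\le10^{-n}$ for all items. A *star* consists of a vertex and its three edges. Stars are disjoint exactly if their vertices are distinct and nonadjacent.

We claim that a signed sum $\sum\pm x_i$ over four distinct items vanishes only for a star with all signs equal. The coefficient of each $x_e$ has absolute value at most $3$, so all coefficients must vanish. Suppose that $j$ of the items are vertices. Clearly, $j\ge1$. At least $j(4-j)$ edges leave this vertex set, and each must be cancelled by one of the $4-j$ edge items. Hence, $j\in\{1,4\}$. For $j=4$, the vertices would be pairwise adjacent with pairwise opposite signs, which is impossible. For $j=1$, we obtain the claim. Also, every nonzero signed sum has absolute value at least $10w$.

The sizes are chosen as follows.

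- In (a), $c_i=\frac14+x_iU$ for one common variable $U$, uniform on $[-1,1]$.
- In (b), $c_i=\frac14\pm x_i$ with independent fair signs.
- In (c) and (d), $c_i=R_i-wU_i$, with all variables independent. Here, $U_i$ is uniform on $[0,1]$. The variable $R_i$ equals $0.22$ with probability $1-w^2$, and is drawn as in (b) otherwise. The density of $c_i$ is at most $1/w$ and $\sigma_i\le w$, so $c_i$ is $1$-regular. In (c), we put $d_i:=\frac83w^{-8}$. In (d), we put $\varepsilon:=\frac7{16}w^8$.

Three items always fit into a bin, and five never do. By the claim and by symmetry, four items overflow with the following probabilities. The last column defines a number $\rho$.

| Setting | Star | Any other four items | $\rho$ |
|---|---|---|---|
| (a) | $0$ | $1/2$ | $1/3$ |
| (b) | $7/16$ | $1/2$ | $1/24$ |
| (c) | $7w^8/16$ | $w^8/2$ | $1/24$ |
| (d) | $7w^8/16$ | $w^8/2$ | $1/3$ |

An overflowing bin with four items rejects one item of size $\frac14\pm10^{-n}$. The following bin costs therefore hold up to an error of $3\cdot10^{-n}$ per item. A star costs $\frac43-\rho$. In (a)–(c), any other four items cost $\frac43$, and $j\ge5$ items cost at least $1+\frac23(j-4)\ge j/3$. In (d), neither of these two kinds of bins is safe.

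Hence, a feasible assignment with $s$ stars costs at least $n/3-\rho s-1$. Using $s^\star$ stars and packing the other items in triples gives $OPT\le n/3-\rho s^\star+2$.

A solution of cost at most $(1+\delta)OPT+O(1)$ thus yields an independent set of size

$$s\ge s^\star-8\delta n-O(1)\ge(1-80\delta)s^\star-O(1).$$

Graphs of bounded size can be solved by enumeration. So such algorithms for all $\delta>0$ would form an approximation scheme for Maximum Independent Set in cubic graphs. □

## 5. Conclusions

For independent regular sizes and bounded rejection costs, the two-stage SBPP can be approximated asymptotically within any factor $1+\delta$ without enlarging the bins. This holds although the second stage is itself a packing problem that couples all bins. Without a chance constraint, nothing is relaxed. With one, the error bound grows by $\delta$, which Theorem 12(d) shows to be unavoidable for the class of regular sizes. In particular, our result does not subsume the single-stage guarantees of [3, 4, 13], which keep the error bound exactly for untruncated normal sizes.

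The degree of the running time is enormous, so the scheme is of theoretical interest, and we report no computational experiments. Two questions seem natural for future research. The first is whether the degree can be made independent of $\delta$. The second is whether the approach extends to several periods, in which the sizes are drawn anew and migrations persist.

## Appendix A. Proof of Lemma 10

The small items of $E$ and the grains of $E^\circ$ are called *fine*. All other items are *common*, and they receive the same realized sizes in both instances. Write $\mu:=\mu(I)$. By (1), a set of fine items of total mean $v$ has variance at most $4\beta^2\tau v=4\gamma^3v$.

**Step 1: The assignment**

Keep the bins of the given solution, of which there are at most $z$, and leave the common items in place. Fix a bin and a class, and let $v$ be the total mean of the corresponding fine items of $E_1$. Replace them by unused fine items of $E_2$ from the same class, added one by one as long as their total mean $v'$ stays at most

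$$v^-:=\max\{0,\,v-\gamma(1+v)\}.$$

In each class, the fine items of the two instances have total means differing by at most $\gamma$. So the supply in $E_2$ is at least the sum of the values $v^-$, and we obtain $v'\ge v^--\gamma$ in every bin. Hence, $v-v'\le\gamma(2+v)$, and the leftover items have total mean

$$L\le p\gamma+\gamma(2pz+\mu)\le p\gamma(1+2z+\mu).$$

Pack them by Next Fit into new bins of total mean at most $1/2$. At most $4L+1$ bins are needed.

**Step 2: The overflow probabilities**

By Chebyshev's inequality, a new bin overflows with probability at most $8\gamma^3\le\eta$.

For an old bin and a class, let $C$ and $C'$ be the realized fine volumes in $E_1$ and $E_2$. If $v'=0$, then $C'=0$. Otherwise, $C-C'$ has mean $b\ge\gamma(1+v)$. Its variance is at most $4\gamma^3v$, since only one of the two volumes is random. Chebyshev's inequality and the estimate $t^+\le(t+b)^2/(4b)$, where $t^+:=\max\{t,0\}$, give

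$$\mathbb P[C'>C]\le\frac{4\gamma v}{(1+v)^2}\le\gamma,\qquad\mathbb E[(C'-C)^+]\le\gamma v.\tag{A.1}$$

So the overflow probability of an old bin grows by at most $p\gamma\le\eta$.

**Step 3: The repair**

Consider the given repair in $E_1$, and let $N$ be its number of first-stage and extra bins. Since $a\ge1$, we have $\mathbb E[N]\le z$. Open the same extra bins and treat the common items in the same way.

Reject all leftover items, at expected cost at most $DL$. Also reject all fine items whose realized size exceeds $\gamma$. These are small items of $E$. By (1), their expected volume is at most

$$\sum_{i\text{ small}}\mathbb E[c_i^2]/\gamma\le5\beta^2\tau\mu/\gamma\le\gamma\mu.$$

Now fix a class with rates $m\le d$. Suppose that, in $E_1$, a bin keeps fine volume $x$ and receives fine volume $y$ of this class. In $E_2$, let it keep its remaining fine items of the class one by one, as long as their volume stays at most $x$. Collect the other ones from all bins in a pool. Fill the spaces of size $y$ from the pool in the same manner, and reject whatever remains. No final load exceeds its counterpart in $E_1$.

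Let $\Delta$ be the sum of $(C'-C)^+$ over all bins. A bin contributes at most $(C-x)+(C'-C)^++\gamma$ to the pool. So the pool exceeds the volume not kept in $E_1$ by at most $\Delta+\gamma N$.

If a pooled item is rejected, every space is filled to at least $y-\gamma$. So the volume rejected from the pool exceeds the volume rejected in $E_1$ by at most $\Delta+2\gamma N$.

The cost of these items equals $m$ times the volume not kept, plus $d-m$ times the volume rejected. It therefore grows by at most $D(\Delta+2\gamma N)$.

**Step 4: The total cost**

Summing over the classes and using (A.1), the new cost is at most

$$z+(4L+1)+DL+2D\gamma\mu+2pD\gamma z\le z+1+pD\gamma(5+12z+7\mu)\le(1+\eta)z+\eta\mu+2.$$

For $E_1=E$, the repair constructed for $E^\circ$ depends on the sizes of the small items, which are absent from $E^\circ$. An optimal repair is at least as cheap, which proves the existence claim.

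For $E_1=E^\circ$, the realization of $E_1$ is determined by that of $E$. All steps above are then deterministic and take polynomial time. □
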